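# Metric learning from crowds that pick their own comparisons

Claude

*Autonomous unpublished manuscript*

*Dimension-free budgets per user, and their price in users*

**Abstract.** Users share an unknown Mahalanobis distance on $\mathbb R^d$, and each prefers items closer to a latent ideal point. For generic items, $d$ fixed comparisons per user are known to reveal nothing about the metric. We let each user sample comparisons from an unknown personal distribution, which may depend arbitrarily on the ideal point. We show that a number of comparisons independent of $d$ then suffices. For continuous responses from $K$ users with $m$ comparisons each, we determine the minimax error, including its leading constant: it is proportional to $\max\{1/m,\ \log(d/m)/\log K\}$. For logistic binary responses on light-tailed, well-conditioned items, error $\varepsilon$ is achieved with $O(\log(1/\varepsilon))$ comparisons per user and $d^{O(\log(1/\varepsilon))}$ users. The exponent is optimal up to a constant factor.

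## A reviewer with narrow habits

A horror fan posts that *Alien* beats *Jaws*. She never posts a verdict on two musicals, because she does not watch them. Her taste determined her answer, and it also determined which pair she compared.

**Question.** Many people each volunteer a handful of comparisons between items of their own choosing. Can we recover the notion of similarity that they share?

## 1 Background

### Related work: metric learning from preferences

In the ideal point model (Coombs, 1950), a user prefers whichever item is closer to a personal ideal. Xu and Davenport (2020) proposed learning the metric together with the ideal point. Canal et al. (2022) showed that a large crowd makes this possible with $\Theta(d)$ comparisons per user.

Wang, So and Vinayak (2024) asked what can be done with $m\ll d$ comparisons per user. For generic items and $m\le d$, they proved that any metric explains the data once the ideal points are suitably moved. They obtained recovery when the items cluster on low-dimensional subspaces. For binary responses, the available bound on the squared error stops improving at order $\sqrt{d/m}$ as the crowd grows. So (2024) asks whether this reflects the analysis, the algorithm, or a real limit.

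The moved ideal points in the impossibility theorem depend on the pairs that were compared. Dependence between taste and pairs is realistic, as our reviewer shows, so we do not assume it away. We assume only that a user's pairs are independent draws from *some* distribution belonging to that user.

### Preview of results

Write $R$ for the size of the users' latent parameters. Write $\lambda$ for the information about the metric that would remain after fitting each user's ideal point with unlimited data. Both are defined in Section 2.

1. **The exact error for continuous responses** (Theorems 1 and 2, Corollary 3). For each $m<d$, the minimax error with unlimited users is exactly $R/(2m\sqrt\lambda)$. With $K$ users, in the regime of Corollary 3, it is
$$(1+o(1))\,\frac{R}{2\sqrt\lambda}\,\max\Big\{\frac1m,\ \frac{\log(d/m)}{\log K}\Big\}.$$

2. **A dimension-free budget for binary responses** (Theorem 4). With logistic noise and light-tailed items, $\mathrm{poly}(1/\varepsilon)$ comparisons per user give error $\varepsilon$. If the users' item distributions are well conditioned, $O(\log(1/\varepsilon))$ comparisons from each of $d^{O(\log(1/\varepsilon))}$ users suffice.

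3. **That many users are needed** (Theorem 5). Moreover, for any fixed $\gamma>0$, a budget of $d^{1-\gamma}$ binary comparisons does not allow $\mathrm{poly}(d/\varepsilon)$ users. A budget of $d\log(1/\varepsilon)$ does.

The estimators need no subspace structure, no control over the queries, and no knowledge of the users' item distributions beyond the stated bounds.

### This work in context

The closest technical precedent is Kong and Valiant (2018). They estimate the unexplained variance of a single regression from $o(d)$ samples, by combining polynomial approximation with unbiased estimates of powers of an unknown covariance. Section 4 adapts this idea. They also prove lower bounds for their problem and treat logistic labels with Gaussian covariates. Our binary result allows non-Gaussian items and needs a nonlinear expansion. Related higher-order bias corrections appear in Robins et al. (2015) and Bonhomme, Jochmans and Weidner (2026).

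Aliakbarpour et al. (2024) also allow each task its own input distribution, but use more samples per task than the dimension of the task's own parameter. Ge et al. (2026) and Aiyer and Shao (2026) learn population summaries from few comparisons per person, with pairs selected by the learner.

The remaining tools are credited where they are used.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|w|_Q^2=w^*Qw$, and $\|X\|_q$ for the $L^q$ norm of a random variable.

### Formal setting

The metric is given by a matrix $M\succ0$. For a pair of items $(x,x')$, put
$$\delta=x-x',\qquad z=\tfrac12(x+x'),\qquad \Delta=xx^\top-x'x'^\top=\delta z^\top+z\delta^\top .$$
Following Canal et al. (2022), a user with ideal point $u$ has
$$\psi:=|x-u|_M^2-|x'-u|_M^2=\langle\Delta,M\rangle+\langle\delta,v\rangle,\qquad v=-2Mu .$$
We may specify a pair by any $(\delta,z)$, and an ideal point by any $v$.

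**Definition.** A *user* is a pair $(u,P)$, where $P$ is a distribution over pairs of items. A *crowd* is an arbitrary distribution over users. We observe $K$ independent users from the crowd. Each reports $m$ pairs drawn from their own $P$, with responses, and the $m$ reports are i.i.d. given the user.

We write $E_P$ for expectation over one user's reports, and $\mathbb E$ when the user is also random. There are two kinds of response.

- **Continuous:** $\tilde\psi=\psi+\text{noise}$, where the noise has mean zero given the user and the pair.
- **Binary:** $y\in\{\pm1\}$, with $\Pr[y=1]=\sigma(\psi)$ and $\sigma(t)=1/(1+e^{-t})$.

Let $\Sigma=\Sigma_P=E_P[\delta\delta^\top]$. Throughout, for a known $\mu\in[0,1)$, every user satisfies
$$\operatorname{spec}(\Sigma_P)\subset\{0\}\cup[\mu,1].\tag{1}$$
For $\mu=0$, this only fixes the scale of the items. We call the crowd *well conditioned* when $\mu>0$.

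### When is there anything to learn?

Define
$$S_P(A)=\min_{w\in\mathbb R^d}E_P\big(\langle\Delta,A\rangle+\langle\delta,w\rangle\big)^2 .$$
This measures the part of a change $A$ in the metric that the user's ideal point cannot absorb. If $\mathbb E S_P(A)=0$, then $M$ and $M+tA$ cannot be distinguished even with $m=\infty$. We therefore assume
$$\mathbb E\,S_P(A)\ge\lambda|A|^2\qquad\text{for all symmetric }A.\tag{2}$$
This is a quantitative form of quadratic spanning. It concerns the crowd as a whole, and individual users may violate it.

**The class $\mathcal C$.** For continuous responses, let $\mathcal C$ consist of all metrics and crowds that satisfy (1), (2) and
$$|\delta|^2\le D,\qquad |\Delta|\le B,\qquad |M|\le B,\qquad \mathbb E|v|^2\le R^2,$$
with noise variance at most $B^2$. Here $B\ge\max\{1,R\}$. Typically $D$ is of order $d$. It is smaller if each user's items lie near a low-dimensional subspace, which need not be known.

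**Example.** Suppose a user draws both items independently as $x_0+T\eta$, where $\eta$ is uniform on $[-\sqrt{3/2},\sqrt{3/2}]^d$ and $0\prec\mu I\preceq TT^\top\preceq I$. The center $x_0$ and shape $T$ may be any functions of $u$. Then $\Sigma_P=TT^\top$, $|\delta|^2\le6d$, and
$$S_P(A)=2\operatorname{Var}(\eta^\top T^\top AT\eta)\ge\tfrac25\mu^2|A|^2 .$$
These items almost surely have generic pairwise relations in the sense of Wang et al. (2024).

## 3 An impossibility result for sampled comparisons

### Setting for the lower bounds

Both of our lower bounds hide the sign of one entry of $M$. Let $d\ge3$, $\theta>0$, and
$$U=\frac{e_1e_d^\top+e_de_1^\top}{\sqrt2},\qquad M_\pm=\theta\operatorname{diag}(1,d^{-1/2},\dots,d^{-1/2},1)\pm\theta U .$$
Both matrices are positive definite and have norm at most $2\theta$.

Half of the crowd will be *calibrators*. A calibrator has $v=0$ and an index set $J$, equally likely to be $\{1,\dots,d-1\}$ or $\{2,\dots,d\}$. In each comparison, $\delta$ and $z/\sqrt{\lambda_0}$ are independent uniform sign vectors supported on $J$.

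Since $\langle\Delta,U\rangle=0$, a calibrator's reports have the same law under $M_+$ and $M_-$. Also $S_P(A)=4\lambda_0\sum_{i,j\in J}A_{ij}^2$. Calibrators therefore contribute at least
$$\lambda_0\big(|A|^2-\langle A,U\rangle^2\big)\tag{3}$$
to $\mathbb E S_P(A)$. The other half of the crowd, the *chain users*, will supply the missing direction.

Suppose one user's reports under the two instances are within total variation distance $\pi$. Since $|\hat M-M_+|^2+|\hat M-M_-|^2\ge2\theta^2$, every estimator satisfies
$$\max_\pm\ \mathbb E_\pm|\hat M-M_\pm|^2\ge\theta^2(1-K\pi).\tag{4}$$

### The error that cannot be removed

**Theorem 1.** *Let $D=d\ge3$, $\mu<1/4$, $\rho=1-2\sqrt\mu$, and $B\ge\max\{1,R,3d\sqrt\lambda,R/\sqrt\lambda\}$. For every $1\le L\le d-1$ and every estimator, some noiseless instance in $\mathcal C$ has*
$$\mathbb E|\hat M-M|^2\ \ge\ \frac{R^2\rho^{2L}}{4\lambda L^2}\Big(1-K\,\frac{m(m-1)\cdots(m-L)}{(2d)^{L+1}}\Big).$$
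*In particular, the last factor equals one whenever $m\le L$, for every $K$.*

The proof stores the hidden sign as a parity along a path. This device comes from quantum query lower bounds (Berry et al., 2007; Montanaro and Shao, 2024). The underlying quadratic form is a variant of the hard example for first-order optimization (Nesterov, 2004).

*Proof.* Take $\lambda_0=\lambda$, $\Gamma=\sqrt{8L\lambda}$, and $\theta=R\rho^L/(2L\sqrt\lambda)$. A chain user has independent uniform signs $s_0,\dots,s_{L-1}$ and draws each of the following $L+1$ *links* with probability $1/(2d)$.

| Link | $\delta$ | $\Delta$ |
|---|---|---|
| $0$ | $-\sqrt d\,\rho s_0e_1$ | $\sqrt d\,\Gamma U$ |
| $0<i<L$ | $\sqrt{d/2}\,(e_i-\rho s_ie_{i+1})$ | $0$ |
| $L$ | $\sqrt d\,e_L$ | $0$ |

Link $0$ is realized by a midpoint proportional to $e_d$, and the others by $z=0$. With the remaining probability $p\ge1/2$, the user draws $\delta=e_d/\sqrt p$ and $z=0$. Under $M_\pm$, set
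$$v_i=\pm\Gamma\theta\rho^{-i}s_0\cdots s_{i-1}\quad(1\le i\le L),\qquad v_i=0\quad(i>L).$$

*The instances lie in $\mathcal C$.* For a chain user, $E_P(\langle\Delta,A\rangle+\langle\delta,w\rangle)^2$ equals
$$\tfrac12\big(\Gamma\langle A,U\rangle-\rho s_0w_1\big)^2+\tfrac14\sum_{i=1}^{L-1}(w_i-\rho s_iw_{i+1})^2+\tfrac12w_L^2+w_d^2 .\tag{5}$$
For $A=0$ and $w$ supported on the first $L$ coordinates, this lies between $\frac14(1-\rho)^2|w|^2$ and $|w|^2$. This proves (1).

The absolute values of the first $L+1$ squared expressions in (5) sum to at least $\Gamma|\langle A,U\rangle|$. Their reciprocal weights sum to $2+4(L-1)+2=4L$. By Cauchy–Schwarz,
$$S_P(A)\ge\frac{\Gamma^2\langle A,U\rangle^2}{4L}=2\lambda\langle A,U\rangle^2 .$$
Together with (3), this gives (2). Finally, $\mathbb E|v|^2\le\frac12L\Gamma^2\theta^2\rho^{-2L}=R^2$, and the bounds on $\delta$, $\Delta$ and $M_\pm$ follow from the choice of $D$ and $B$.

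*The instances are hard to distinguish.* A chain user's response is zero except at link $L$. Link $i<L$ reveals only $s_i$, and link $L$ reveals only $\operatorname{sign}(v_L)$. Under $M_\pm$, these $L+1$ signs are uniform subject to having product $\pm1$. Any proper subset of them is thus uniform under both instances.

The reports can therefore be coupled to agree unless all links are drawn. By a union bound, that event has probability at most $m(m-1)\cdots(m-L)/(2d)^{L+1}$. Apply (4). ∎

## 4 Optimal metric learning from continuous responses

**Theorem 2.** *For every $1\le L\le m$, there is an estimator such that, on all of $\mathcal C$,*
$$\mathbb E|\hat M-M|^2\le\frac{R^2}{4\lambda}\min\Big\{\frac1{L^2},\ 4e^{-2(L-2)\sqrt\mu}\Big\}+\frac{B^6}{\lambda^2K}\Big(C\Big(1+\frac{DL}m\Big)\Big)^{L}.$$
*Here $C$ is an absolute constant. The estimator uses $K\cdot\mathrm{poly}(m,d)$ arithmetic operations.*

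### Why can we pool the users?

Each user will supply a noisy direction in which to move a candidate metric $A$. We combine these by the usual analysis of projected stochastic approximation (Nemirovski et al., 2009).

**Lemma 1.** *Let $\mathcal M\ni M$ be closed and convex. Suppose that for each $A\in\mathcal M$, one user's reports yield a matrix $\hat g(A)$ with*
$$\mathbb E\langle\hat g(A),A-M\rangle\ge\lambda'|A-M|^2-\kappa,\qquad \mathbb E|\hat g(A)|^2\le G^2 .$$
*Start at any $A_1\in\mathcal M$. Using user $k$, let $A_{k+1}$ be the projection of $A_k-\hat g(A_k)/(\lambda'(k+1))$ onto $\mathcal M$. Then*
$$\mathbb E|A_{K+1}-M|^2\le\frac\kappa{\lambda'}+\frac{G^2}{\lambda'^2K}.$$

*Proof.* Put $x_k=\mathbb E|A_k-M|^2-\kappa/\lambda'$. Projection is nonexpansive, and user $k$ is independent of $A_k$. Hence
$$x_{k+1}\le\frac{k-1}{k+1}x_k+\frac{G^2}{\lambda'^2(k+1)^2}.$$
Induction gives $x_k\le G^2/(\lambda'^2k)$ for $k\ge2$. ∎

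### Why can we remove the ideal points?

With unlimited data, we would regress each user's residuals on $\delta$. This requires $\Sigma^{-1}$. With $L$ batches of data, we can instead apply a polynomial in $\Sigma$ without bias.

*Proof of Theorem 2.* Let $p(t)=1-tq(t)$ have degree at most $L-1$, with $0\le p\le1$ on $[0,1]$, and write $q(t)=\sum_jq_jt^j$. Split a user's reports into $L$ batches of size $b=\lfloor m/L\rfloor$, and let $\hat E_j$ denote the average over batch $j$. For $A\in\mathcal M=\{A\succeq0:|A|\le B\}$, let $r=\langle\Delta,A\rangle-\tilde\psi$ and compute
$$w_1=\hat E_1[\delta r],\qquad w_j=\hat E_j[\delta\delta^\top]w_{j-1},\qquad \hat w=\sum_{j=1}^{L-1}q_{j-1}w_j,\qquad \hat g(A)=\hat E_L\big[\Delta\,(r-\langle\delta,\hat w\rangle)\big].$$

*Mean.* Let $f=\langle\Delta,A-M\rangle$, and choose $\beta$ with $E_P[\delta f]=\Sigma\beta$. Then
$$E_P[\delta r]=\Sigma(\beta-v),\qquad E_P[fr]=S_P(A-M)+\beta^\top\Sigma(\beta-v).$$
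Independence of the batches gives $E_P\hat w=q(\Sigma)\Sigma(\beta-v)$. Since $\Sigma p(\Sigma)\succeq0$, completing the square gives
$$E_P\langle\hat g,A-M\rangle=S_P(A-M)+\beta^\top\Sigma p(\Sigma)(\beta-v)\ \ge\ S_P(A-M)-\tfrac14v^\top\Sigma p(\Sigma)v .$$
The first hypothesis of Lemma 1 therefore holds with $\lambda'=\lambda$ and $\kappa=\frac14R^2\max_{[\mu,1]}tp(t)$.

*Choice of polynomial.* Let $T_j$ be the Chebyshev polynomials. The choice
$$p(t)=\frac{1-T_L(1-2t)}{2L^2t}$$
is admissible because $|T_L'|\le T_L'(1)=L^2$ on $[-1,1]$. It has $tp(t)\le1/L^2$. For $\mu>0$, we may instead take $j=\lfloor(L-1)/2\rfloor$ and
$$p(t)=T_j\Big(\frac{1+\mu-2t}{1-\mu}\Big)^2\Big/\,T_j\Big(\frac{1+\mu}{1-\mu}\Big)^2 .$$
This is also admissible. On $[\mu,1]$ it is at most $4\big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\big)^{2j}\le4e^{-2(L-2)\sqrt\mu}$.

*Second moment.* From $|\delta|^2\le D$ and $\Sigma\preceq I$, we get
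$$E_P|w_1|^2\le(1+D/b)E_Pr^2,\qquad E_P|w_j|^2\le(1+D/b)E_P|w_{j-1}|^2 .$$
By the Bernstein–Walsh inequality, a polynomial of degree $n$ bounded by one on $[0,1]$ is bounded by $(3+2\sqrt2)^n$ on the unit disc. Hence $|q_j|\le6^L$. Finally,
$$E_P|\hat g|^2\le2B^2\big(E_Pr^2+E_P|\hat w|^2\big),\qquad \mathbb Er^2\le18B^4,\qquad b\ge m/(2L).$$
So we may take $G^2=B^6(C(1+DL/m))^L$ in Lemma 1. ∎

### Interpretation of the two bounds

**Corollary 3.** *Fix $R,\lambda>0$. Let $\mu=0$, $D=d$, $B=d^2$, with $d$ sufficiently large. Let $\operatorname{err}(m,K)$ be the minimax root mean squared error over $\mathcal C$.*

*(a) For every $1\le m<d$,*
$$\lim_{K\to\infty}\operatorname{err}(m,K)=\frac{R}{2m\sqrt\lambda}.$$

*(b) Let $d\to\infty$ with $m\le d^{1-\gamma}$ for a fixed $\gamma>0$. Suppose that $L_*=\log K/\log(d/m)$ satisfies $L_*\to\infty$ and $L_*=d^{o(1)}$. Then*
$$\operatorname{err}(m,K)=(1+o(1))\,\frac{R}{2\sqrt\lambda\,\min\{m,L_*\}} .$$

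*Proof.* For (a), take $L=m$ in both theorems.

For the lower bound in (b), take $L=\min\{m,\lceil L_*\rceil\}$. The last factor in Theorem 1 is then at least $1-m/(2d)$.

For the upper bound, fix $\eta\in(0,1)$ and take $L=\min\{m,\lfloor(1-\eta)L_*\rfloor\}$. We have $\log(C(1+dL/m))=(1+o(1))\log(d/m)$ and $d=K^{o(1)}$. The second term in Theorem 2 is thus at most $K^{-\eta+o(1)}=o(L^{-2})$. Let $\eta\to0$. ∎

For fixed $R$, $\lambda$ and $\mu\in(0,1/4)$, the same theorems show that the error with unlimited users is $e^{-\Theta(m)}$ as $m$ grows with $m<d$.

**Takeaway.** When users choose their own items, the dimension governs how many users we need. The number of comparisons needed from each user is governed by the target accuracy.

## 5 Metric learning from noisy binary responses

### Setting for the recovery guarantee

Fix $\tau\ge1$ and a known closed convex set $\mathcal M\ni M$. Besides (1), assume the following.

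- **(B1)** Every user has $|v|\le\tau$ and $\operatorname{tr}\Sigma\le D$. Also $\|\langle\delta,w\rangle\|_q\le\tau\sqrt q\,|w|_\Sigma$ under $P$, for all $w$ and all $q\ge2$.
- **(B2)** Every user has $E_P|\Delta|^4\le B^4$, and $E_Pe^{4|\langle\Delta,A\rangle|}\le\tau$ for all $A\in\mathcal M$.
- **(B3)** $\mathbb E\,I_P(A)\ge\lambda|A|^2$ for all symmetric $A$, where
$$I_P(A)=\min_wE_P\big[\sigma'(\psi)(\langle\Delta,A\rangle+\langle\delta,w\rangle)^2\big].$$

Condition (B3) is the analogue of (2). The quantity $I_P$ is the Fisher information for the metric after the ideal point is profiled out.

**Theorem 4.** *There is a constant $C$, depending only on $\tau$, with the following property. Let $0<\varepsilon\le1/2$ and*
$$L=\Big\lceil\min\big\{\varepsilon^{-C},\ (2/\mu)^C\log(1/\varepsilon)\big\}\Big\rceil ,$$
*where the second entry is infinite if $\mu=0$. If $m\ge L$, there is an estimator such that, under (1) and (B1)–(B3),*
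$$\mathbb E|\hat M-M|^2\le\frac{\varepsilon^2}\lambda+\frac{B^2}{\lambda^2K}\Big(C\Big(1+\frac{DL}m\Big)\Big)^L .$$
*It uses $C^L\mathrm{poly}(m,d)$ arithmetic operations and one projection onto $\mathcal M$ per user.*

The proof considers a ridge-regularized fit of the user's ideal point, as it would be computed with unlimited data. We expand this fit around infinite regularization. Each Taylor coefficient is a polynomial in the law of the user's reports, so it has an unbiased estimate from few comparisons. Analytic continuation then takes us from infinite regularization to little or none.

In this section, $c$ and $C$ denote positive constants depending only on $\tau$. Until the last step, fix a user and a candidate $A\in\mathcal M$.

### An entire loss function

The logistic log-likelihood has complex singularities. We use the exponential loss, which has the same population minimizer (Friedman, Hastie and Tibshirani, 2000). Put
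$$\xi=\tfrac12y\delta,\qquad\omega=e^{-y\langle\Delta,A\rangle/2},\qquad \ell(A,w)=E_P\big[\omega e^{-\langle\xi,w\rangle}\big].$$
This loss is jointly convex. By (B1) and (B2), it is entire in $w$, as is
$$g(w):=\nabla_A\ell(A,w)=-\tfrac12E_P\big[y\Delta\,\omega e^{-\langle\xi,w\rangle}\big].$$
Here $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

Let $Z=\langle\Delta,A-M\rangle+\langle\delta,w-v\rangle$ for real $w$. Average over $y$ and use $\sigma'(\psi)=1/(4\cosh^2(\psi/2))$. This gives
$$\ell(A,w)-\ell(M,v)=E_P\frac{\cosh(Z/2)-1}{\cosh(\psi/2)}\ \ge\ \tfrac12E_P[\sigma'(\psi)Z^2]\ \ge\ \tfrac12I_P(A-M).\tag{6}$$
The assumptions give $E_P[1/\sigma'(\psi)]\le4E_Pe^{|\psi|}\le C$. By Cauchy–Schwarz, every random variable $X$ therefore satisfies
$$\|X\|_1^2\le C\,E_P[\sigma'(\psi)X^2].\tag{7}$$
Also, (B1) and the inequality $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ imply
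$$|w|_\Sigma\le C\|\langle\delta,w\rangle\|_1.\tag{8}$$
Since $\|\langle\delta,w\rangle\|_1\le\|Z\|_1+C$, (6)–(8) yield
$$|w|_\Sigma^2\le C\big(1+\ell(A,w)\big).\tag{9}$$

### The regularization path is analytic

Let $V$ be the range of $\Sigma$, which contains $\delta$ almost surely. Abbreviate $\ell(w)=\ell(A,w)$. Fix $a_1\in[0,1/2]$ with $a_1+\mu>0$. For $a\in[a_1,1]$, define
$$w(a)=\operatorname*{argmin}_{w\in V}\ \tfrac a2|w|^2+(1-a)\ell(w).$$
The minimizer exists by (9) and is unique by strict convexity on $V$.

**Lemma 2.** *There is $c_1\in(0,1]$, depending only on $\tau$, such that $w(a)$ extends holomorphically to*
$$\Omega=\bigcup_{a_0\in[a_1,1]}\{a\in\mathbb C:|a-a_0|<c_1(a_0+\mu)\}.$$
*On $\Omega$, we have $|\langle g(w(a)),A-M\rangle|\le C$.*

*Proof.* Fix $a_0\in[a_1,1]$, and put $w_0=w(a_0)$ and $\nu=a_0+\mu\le2$. Comparison with $w=0$ gives $\ell(w_0)\le\ell(0)\le C$ and $a_0|w_0|^2\le C$. By (9) and (1),
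$$|w_0|_\Sigma\le C,\qquad \nu|w_0|^2\le C .$$

Let $W=\omega e^{-\langle\xi,w_0\rangle}$. Then $\|W\|_4\le C$ and $\|1/W\|_1\le C$. The Hessian $H=\nabla^2\ell(w_0)=E_P[W\xi\xi^\top]$ satisfies
$$k^\top Hk\ge\frac{\|\langle\xi,k\rangle\|_1^2}{\|1/W\|_1}\ge c|k|_\Sigma^2$$
by (8). Consequently, on $V$,
$$Q:=a_0I+(1-a_0)H\succeq c(\Sigma+\nu I).$$

Now take $h,k,k'$ in the complexification of $V$, with $|h|_\Sigma\le1$. Hölder's inequality, (B1), and $|e^s-1|\le|s|e^{|s|}$ give
$$|\langle\nabla\ell(w_0),k\rangle|\le C|k|_\Sigma,\qquad |k^\top Hk'|\le C|k|_\Sigma|k'|_\Sigma,$$
$$|k^\top(\nabla^2\ell(w_0+h)-H)k'|\le C|h|_\Sigma|k|_\Sigma|k'|_\Sigma .$$
Consider the map
$$\Phi_a(h)=h-Q^{-1}\big[a(w_0+h)+(1-a)\nabla\ell(w_0+h)\big].$$
Stationarity of $w_0$ and direct differentiation give
$$\Phi_a(0)=-(a-a_0)Q^{-1}\big(w_0-\nabla\ell(w_0)\big),$$
$$\Phi_a'(h)=-Q^{-1}\Big[(a-a_0)\big(I-\nabla^2\ell(w_0+h)\big)+(1-a_0)\big(\nabla^2\ell(w_0+h)-H\big)\Big].$$
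In the norm $|\cdot|_Q$ and its operator norm, the preceding estimates show that
$$|\Phi_a(0)|_Q\le\frac{C|a-a_0|}{\nu},\qquad \|\Phi_a'(h)\|\le C\Big(\frac{|a-a_0|}{\nu}+|h|_Q\Big).$$

Choose a small constant $r$, and then a smaller constant $c_1$. For $|a-a_0|<c_1\nu$, the map $\Phi_a$ is a $\frac12$-contraction of $\{|h|_Q\le r\}$ into itself. Its fixed point $h(a)$ is a uniform limit of holomorphic iterates, so it is holomorphic.

For real $a\in[a_1,1]$ in this disc, $w_0+h(a)$ is a real critical point and hence equals $w(a)$. Any two overlapping discs share an interval of $[a_1,1]$, so the local extensions agree by the identity theorem.

Finally, $|w(a)|_\Sigma\le C$ throughout $\Omega$. Hölder's inequality with (B1) and (B2) bounds $\langle g(w(a)),A-M\rangle$. ∎

### One batch for each vertex of a tree

Put $t=1/a-1$. Near $t=0$, the path solves
$$w=t\,E_P\big[\omega\xi e^{-\langle\xi,w\rangle}\big].$$
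We use the classical rooted-tree expansion of such equations (see Butcher, 2016). Let $T$ be an ordered rooted tree whose root has subtrees $T_1,\dots,T_j$, with $j\ge0$. Define recursively
$$w_T=\frac{(-1)^j}{j!}E_P\Big[\omega\,\xi\prod_{i=1}^j\langle\xi,w_{T_i}\rangle\Big],\qquad g_T=\frac{(-1)^{j+1}}{2\,j!}E_P\Big[\omega\,y\Delta\prod_{i=1}^j\langle\xi,w_{T_i}\rangle\Big].$$
Write $|T|$ for the number of vertices. Expanding the exponential and comparing coefficients inductively gives
$$[t^n]\,w=\sum_{|T|=n}w_T,\qquad [t^n]\,g(w)=\sum_{|T|=n+1}g_T .\tag{10}$$

Split the user's reports into $L$ batches of size $b=\lfloor m/L\rfloor$. For $|T|\le L$, assign distinct batches to the vertices of $T$. Replace the expectation at each vertex by the average over its batch. Call the results $\hat w_T$ and $\hat g_T$.

**Lemma 3.** *We have $E_P\hat g_T=g_T$ and $E_P|\hat g_T|^2\le B^2\big(C(1+D/b)\big)^{|T|}$.*

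*Proof.* Unbiasedness follows from multilinearity and independence of the batches.

For fixed vectors $w_1,\dots,w_j$ and any random variable $X$, Hölder's inequality and (B1) give
$$\frac1{j!}\Big\|\omega X\prod_i\langle\xi,w_i\rangle\Big\|_2\le\|\omega\|_8\|X\|_4\frac{(\tau\sqrt{8j})^j}{j!}\prod_i|w_i|\le C^{j+1}\|X\|_4\prod_i|w_i| .\tag{11}$$
Condition on the estimates from the children of a vertex. Taking $X=\langle\xi,e\rangle$ for unit vectors $e$ bounds the norm of the conditional mean. Taking $X=|\xi|$, for which $\|X\|_4^2\le\sum_i\|\xi_i\|_4^2\le CD$, bounds the conditional variance. The children's estimates are independent, so
$$E_P|\hat w_T|^2\le C^{j+1}(1+D/b)\prod_iE_P|\hat w_{T_i}|^2 .$$
At the root of $\hat g_T$, use (11) with $X=|\Delta|$. The exponents $j+1$ sum to $2|T|-1$ over the tree, which proves the bound. ∎

### Summing the series

The series (10) need not converge at the value of $t$ that we want. We first map a disc into $\Omega$, as in Barvinok's (2016) interpolation method.

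*Proof of Theorem 4.* Put $\eta=c_1/10$ and
$$\vartheta=\Big(\frac{a_1+\mu}{1+\mu}\Big)^{1/\eta},\qquad a(\zeta)=(1+\mu)\big(1-(1-\vartheta)\zeta\big)^\eta-\mu .$$
Then $a(0)=1$ and $a(1)=a_1$.

For $|\zeta|\le1+\vartheta/2$, the number $1-(1-\vartheta)\zeta$ has positive real part and modulus in $[\vartheta/2,2]$. Its logarithm is thus within distance $2$ of some $s\in[\log\vartheta,0]$. With $a_0=(1+\mu)e^{\eta s}-\mu\in[a_1,1]$, we get
$$|a(\zeta)-a_0|\le(e^{2\eta}-1)(a_0+\mu)<c_1(a_0+\mu).$$
Hence $a(\zeta)\in\Omega$.

*The estimator.* Let $t(\zeta)=1/a(\zeta)-1$, and define
$$\chi_n=\sum_{i=0}^{L-1}[\zeta^i]\,t(\zeta)^n,\qquad \hat g(A)=\sum_{|T|\le L}\chi_{|T|-1}\,\hat g_T .$$
The weights $\chi_n$ do not depend on the user. We run the iteration of Lemma 1 with this $\hat g$.

*Second moment and cost.* For $|\zeta|\le1/2$, we have $|a(\zeta)-1|\le1/2$ and hence $|t(\zeta)|\le1$. Cauchy's estimate gives $|\chi_n|\le2^L$. There are at most $4^L$ ordered rooted trees with at most $L$ vertices. This gives the stated cost, and Lemma 3 gives
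$$E_P|\hat g(A)|^2\le B^2\big(C(1+DL/m)\big)^L .$$

*Mean.* By (10) and $t(0)=0$, $E_P\hat g(A)$ is the degree $L-1$ Taylor polynomial of $g(w(a(\zeta)))$, evaluated at $\zeta=1$. Lemma 2 and Cauchy's estimate on the circle of radius $1+\vartheta/2$ give
$$\big|\langle E_P\hat g(A)-g(w(a_1)),A-M\rangle\big|\le C\sum_{n\ge L}(1+\vartheta/2)^{-n}\le C\vartheta^{-1}e^{-L\vartheta/3}.\tag{12}$$
Let $\alpha=a_1/(1-a_1)\le2a_1$. The function $\ell(A,w)+\frac\alpha2|w|^2$ is jointly convex, and its gradient in $w$ vanishes at $(A,w(a_1))$. Compare this point with $(M,v)$ and use (6):
$$\langle g(w(a_1)),A-M\rangle\ \ge\ \ell(A,w(a_1))-\ell(M,v)-\tfrac\alpha2|v|^2\ \ge\ \tfrac12I_P(A-M)-a_1\tau^2 .$$

*Choice of parameters.* If $\mu>0$, we may take $a_1=0$, so that $\vartheta\ge(\mu/2)^{1/\eta}$. Then $L\ge(2/\mu)^C\log(1/\varepsilon)$ makes (12) at most $\varepsilon^2/4$.

Alternatively, we may always run the construction with $\mu$ replaced by $0$ and $a_1=\varepsilon^2/(4\tau^2)$. Then $L\ge\varepsilon^{-C}$ has the same effect.

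In either case, averaging over the crowd gives
$$\mathbb E\langle\hat g(A),A-M\rangle\ge\tfrac\lambda2|A-M|^2-\tfrac12\varepsilon^2 .$$
Lemma 1 completes the proof. ∎

### Interpretation of the bound

Fix $\tau$, $\lambda$ and $\mu>0$, and let $D=O(d)$ and $B=\mathrm{poly}(d)$. Error $\varepsilon$ is achieved with either of the following.

| Comparisons per user | Users |
|---|---|
| $O(\log(1/\varepsilon))$ | $d^{O(\log(1/\varepsilon))}$ |
| $d\log(1/\varepsilon)$, for large $d$ | $\mathrm{poly}(d/\varepsilon)$ |

As $K\to\infty$, the error falls to $e^{-\Omega(m)}$, uniformly in $d$. For sampled light-tailed comparisons, this answers So's question: the term $\sqrt{d/m}$ is not a fundamental limit.

The example of Section 2 is covered when $|x_0|,|u|\le\sqrt d$ and $\mathcal M=\{0\preceq A\preceq I/\sqrt d\}$. Hoeffding's inequality gives (B1). The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives (B2). It also shows that the $L^1$ and $L^2$ norms of $\langle\Delta,A\rangle+\langle\delta,w\rangle$ are comparable, so (7) gives $I_P\ge cS_P$.

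## 6 The cost in users of binary feedback

The distributions in Theorem 1 have heavy tails, so that theorem does not apply under (B1). The next result shows that light tails and good conditioning do not remove the cost.

**Theorem 5.** *There are absolute constants $\tau,\lambda,c_0>0$ with the following property. Consider the instances satisfying (1) and (B1)–(B3), with $\mu=1/5$, $D=d$, $B=O(d)$ and $\mathcal M=\{A\succeq0:|A|\le c_0\}$. For each $\gamma\in(0,1)$, there is $c>0$ such that for all large $d$ the following holds. Suppose*
$$m\le d^{1-\gamma},\qquad \varepsilon_0=\min\{1,\ d^{(1-\gamma)/2}/m\},\qquad d^{-c}\varepsilon_0\le\varepsilon\le c\,\varepsilon_0 .$$
*Then any estimator with $\mathbb E|\hat M-M|^2\le\varepsilon^2$ on all these instances needs*
$$K\ge d^{\,c\log(\varepsilon_0/\varepsilon)} .$$

We hide the chain in random directions and compare the two instances through Hermite expansions, in the manner of Diakonikolas, Kane and Stewart (2017). We use two standard facts (O'Donnell, 2014).

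- A polynomial $X$ of degree $k$ in independent uniform signs and standard Gaussians satisfies $\|X\|_q\le(q-1)^{k/2}\|X\|_2$ for $q\ge2$.
- If $G,G'$ are $r$-correlated standard Gaussian vectors and $F$ has Hermite components $F_k$ of degree $k$, then $E[F(G)F(G')]=\sum_kr^k\|F_k\|_2^2$.

*Proof.* Put $\rho=1/10$ and $s=\sqrt{\varepsilon_0}$. Let $L$ be the largest integer with $\theta:=s^2\rho^L\ge2\varepsilon$. For small $c$, we have $L\ge2$, $2\theta\le c_0$, and
$$\tfrac12\log_{10}(\varepsilon_0/\varepsilon)\le L\le c\log_{10}d .$$
Use the matrices $M_\pm$ and the calibrators of Section 3, with $\lambda_0=1$.

*Chain users.* Choose $L$ disjoint blocks of $n=\lfloor(d-2)/L\rfloor$ coordinates within $\{2,\dots,d-1\}$. A chain user has independent uniform unit vectors $f_1,\dots,f_L$, one in each block. For each comparison, draw independent standard Gaussians $g_0,\dots,g_L$ and put
$$h_0=g_0,\qquad h_1=g_1-s\rho g_0,\qquad h_i=g_i-\rho g_{i-1}\quad(2\le i\le L).$$
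Let $X_i$ be $h_if_i$ plus an independent standard Gaussian vector orthogonal to $f_i$ in block $i$. With a fresh uniform sign $\delta_1$, set
$$\delta=\delta_1e_1+\tfrac12\sum_iX_i,\qquad z=\frac{\delta_1h_0}{\sqrt2}\,e_d,\qquad v=\pm2s\sum_i\rho^{L-i}f_i .$$
The matrix $\Delta$ has zero diagonal, and $\langle\Delta,U\rangle=h_0$. The response therefore telescopes:
$$\psi=\pm s\Big(s\rho^Lh_0+\sum_{i=1}^L\rho^{L-i}h_i\Big)=\pm sg_L .$$

*The assumptions hold.* The covariance of $(h_0,\dots,h_L)$ has spectrum in $[0.81,1.21]$. This gives (1) with $\mu=1/5$. We also have $|v|\le3$, $\operatorname{tr}\Sigma\le d$, and $\||\Delta|\|_4=O(d)$. The first fact gives the moment condition in (B1).

For both kinds of user, given $\delta_1$, the variable $\langle\Delta,A\rangle$ is a polynomial of degree at most two with $L^2$ norm at most $C|A|$. The first fact gives (B2) when $c_0$ is small.

The variable $\langle\Delta,A\rangle+\langle\delta,w\rangle$ has degree at most three, so its $L^1$ and $L^2$ norms are comparable. By (7), $I_P\ge c'S_P$ for an absolute constant $c'>0$. For a chain user, averaging this variable over $\delta_1$ leaves $\langle A,U\rangle h_0$ plus a linear function of the $X_i$. Hence $S_P(A)\ge0.81\langle A,U\rangle^2$. Together with (3), this proves (B3).

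*Likelihood ratios.* The sign $\delta_1$ is independent of everything else. Apart from it, a report consists of $(h_0,X_1,\dots,X_L,y)$. Take as reference the law under which the real coordinates are independent standard Gaussians and $y$ is an independent uniform sign. All norms below refer to this law.

Given the $f_i$, the likelihood ratio of one report is
$$\Lambda_\pm=p(h)\big(1\pm y\tanh(sg_L/2)\big).$$
Here $h_i=\langle X_i,f_i\rangle$ for $i\ge1$, $g_L$ is viewed as a function of $h$, and $p$ is the likelihood ratio of $h$. A covariance eigenvalue $\ell$ contributes a factor $(\ell(2-\ell))^{-1/2}\le2$ to $\|p\|_2^2$. So
$$\|\Lambda_\pm\|_2^2\le N:=2^{L+3}.$$

Let $F_\pm$ be the product of $\Lambda_\pm$ over the $m$ reports. Decompose it as $\sum_{k\in\mathbb N^L}F_{\pm,k}$, where $k_i\ge0$ is the total Hermite degree in the $m$ copies of $h_i$. Averaging over the $f_i$ gives the actual likelihood ratio $\bar F_\pm$ of a chain user. By the second fact,
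$$\|\bar F_+-\bar F_-\|_2^2=\sum_k\|F_{+,k}-F_{-,k}\|_2^2\prod_{i=1}^L\nu_n(k_i).\tag{13}$$
Here $\nu_n(k)$ is the $k$th moment of the inner product of two independent uniform unit vectors in $\mathbb R^n$. It vanishes for odd $k$, and for even $k$ it equals $\prod_{0\le j<k/2}\frac{2j+1}{n+2j}$.

*Every block must contribute.* Suppose all entries of $k$ are even and $k_i=0$. Then $F_{\pm,k}$ is determined by the law of the variables other than $h_i$.

Negating $g_i,\dots,g_L$ preserves their joint law. It fixes $h_0,\dots,h_{i-1}$, and it negates $h_{i+1},\dots,h_L$ and $\psi$. The two marginal laws thus differ only by negation of $h_{i+1},\dots,h_L$. This multiplies the $k$th component by $(-1)^{k_{i+1}+\dots+k_L}=1$. Hence $F_{+,k}=F_{-,k}$, and only indices with every $k_i$ even and at least two remain in (13).

*Comparison with a smaller dimension.* Let $\bar m=\lceil d^{1-\gamma}\rceil$ and $n'=8N\bar m$. For small $c$ and large $d$, we have $3n'/n\le d^{-\gamma/2}$. For even $k\ge2$, the product formula gives $\nu_n(k)\le(n'/n)\nu_{n'}(k)$.

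Let $r_1,\dots,r_L$ be independent inner products of uniform unit vectors in $\mathbb R^{n'}$. Since $F_\pm$ is a product over reports, (13) is at most
$$4\Big(\frac{n'}n\Big)^L\max_\pm E\sum_k\|F_{\pm,k}\|_2^2\prod_i|r_i|^{k_i}=4\Big(\frac{n'}n\Big)^L\max_\pm E\Big(\sum_k\|\Lambda_{\pm,k}\|_2^2\prod_i|r_i|^{k_i}\Big)^m .$$

The pair $(h_0,y)$ has the reference law, so $\Lambda_{\pm,0}=1$. The components of total degree one are $h_i\,E_\pm[h_i\mid h_0,y]$. The conditional mean is $-s\rho h_0$ for $i=1$ and zero for $1<i<L$. For $i=L$, its absolute value is $E[g_L\tanh(sg_L/2)]\le s/2$. The inner sum is therefore at most
$$1+s^2\sum_i|r_i|+N\sum_ir_i^2 .$$

Since $ms^2\le\sqrt{\bar m}$, we have $m(s^2|r|+Nr^2)\le\frac12+2N\bar mr^2$. The even moments of $r_i$ are at most those of a centered Gaussian of variance $1/n'$. This gives $Ee^{2N\bar mr_i^2}\le\sqrt2$. As $\sqrt{2e}<3$, we conclude that
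$$\|\bar F_+-\bar F_-\|_2^2\le4(3n'/n)^L\le4d^{-\gamma L/2}.$$

Thus (4) holds with $\pi=d^{-\gamma L/4}$. Since $\theta\ge2\varepsilon$, mean squared error $\varepsilon^2$ forces $K\ge\frac34d^{\gamma L/4}$. The lower bound on $L$ finishes the proof. ∎

**Takeaway.** Taking $\gamma=0.02$ shows that for $m\le d^{0.49}$ and $d^{-c}\le\varepsilon\le c$, we need $d^{\Omega(\log(1/\varepsilon))}$ users. This matches Theorem 4. For any $m\le d^{1-\gamma}$, some inverse-polynomial accuracy requires $d^{\Omega(\log d)}$ users. Nearly $d$ comparisons per user are therefore needed to keep the crowd polynomial in $d/\varepsilon$, although the metric can be learned with far fewer.

## 7 Open problems

**Binary budgets.** We have not shown that the $O(\log(1/\varepsilon))$ comparisons in Theorem 4 are necessary. Our matching bounds on the budget concern continuous responses.

**Other responses.** Theorem 4 uses the logistic link and light tails. Does a dimension-free budget survive an unknown link, or second-moment assumptions alone?

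**Dependent comparisons.** Our users draw their pairs independently, while the designs of Wang et al. (2024) are arbitrary. How much dependence among one user's pairs can be tolerated?
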